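# Exponentially many rounds of most violated pairing inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many rounds of cuts are needed when the sequential pairing inequalities of Guan, Ahmed and Nemhauser are generated by shortest path separation. For disjoint sets with $K$ rows, one continuous variable and at most three binary variables per row, the worst case is $\Theta(2^K)$. The lower bound holds for every way of breaking ties, although in our instances a single pairing of two rows would solve the problem. The instances have polynomially bounded constraint data and costs of $O(K)$ bits, some of them negative. Under specified tie-breaking rules, we also obtain exponential bounds for star inequalities and for the $(\ell,S)$ inequalities of lot-sizing. For star inequalities we give a different selection rule that needs only polynomially many rounds, provided that no side constraint involves the continuous variable.

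## 1 Introduction

We determine the worst-case length of the cutting plane algorithm for the pairing inequalities of Guan, Ahmed and Nemhauser [7]. A nested set of $K$ rows has at most $K$ nondominated pairing inequalities. A disjoint set can have exponentially many, and [7] separates them by shortest paths. In the experiments of [7], the average number of cuts grows from 30 to 491 as the number of rows grows from 10 to 40. This raises the question of whether the number of cuts is always polynomial. We show that it is not, and that the algorithm can be forced to generate about one sixteenth of the entire family, one inequality at a time.

The algorithm is an instance of Kelley's method [9], for which Dadush et al. [4] note the lack of general convergence rates. The classical slow example [12, Section 3.3] uses a nonpolyhedral function and a particular choice among the minimizers of the relaxation. The exponential examples for the simplex method [10] and for Wolfe's method [5, 6] concern algorithms that keep only a small active set, whereas here no cut is ever discarded. For a bilevel location problem, [16] shows that constraint generation can need exponentially many iterations whatever is selected. In our main example the selection rule alone is at fault. On the positive side, a specially designed cutting plane algorithm is polynomial for perfect matchings [3], and a variant of Kelley's method converges linearly for submodular objectives with a smooth, strongly convex term added [15]. We know of no earlier superpolynomial bound on the number of rounds for pairing, star or $(\ell,S)$ inequalities.

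Our instances use geometrically growing costs to make the algorithm count in binary, as in [10] and in the enumerative behavior of Gomory's method described by Balas, Fischetti and Zanette [17]. The main difficulty is that old cuts stay tight and create ties, and a fortunate choice among tied cuts stops the count.

We define the algorithm in the next section. Section 3 treats mixing sets, whose pairing inequalities are the star inequalities [1, 8]. There we build a counter that depends on ties, and we give a polynomial selection rule. In Section 4 we remove the ties and prove the main result. Section 5 covers mixed vertex packing and lot-sizing, and Section 6 lists what remains open.

## 2 The cutting plane loop

A *disjoint set* has the form

$$X=\{(x,y):\ y+a^kx^k\ge b_k,\ \ x^k\in\{0,1\}^{n_k},\ \ k=1,\dots,K,\ \ y\ge 0\},$$

where $a^k\ge0$ and $0\le b_1\le\dots\le b_K$. For a nonempty set of rows $S=\{i_1<\dots<i_m\}$, sequential pairing gives the valid inequality

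$$\Delta(S):\qquad y+a^{i_1}x^{i_1}+\sum_{r=2}^m\min\{a^{i_r},\,b_{i_r}-b_{i_{r-1}}\}\,x^{i_r}\ \ge\ b_{i_m}, \tag{1}$$

with the minimum taken component-wise [7, Corollary 1.1 and Theorem 6]. We say that $\Delta(S)$ *ends at* $i_m$. Its *violation* at a point is the right-hand side minus the left-hand side. The $x$-terms in (1) form the length of a path through $i_1,\dots,i_m$, so one shortest path computation finds a most violated cut ending at each row.

**Definition 1** *The loop minimizes a linear objective over the LP relaxation of $X$. In each round it adds cuts (1) that the current optimum violates, and re-solves. It stops when no cut is violated. The cuts are selected by one of the following rules.*

- *(V) Add a cut of largest violation.*
- *(R) For every $k$, add a most violated cut ending at $k$, if one is violated.*
- *(E) Add a cut for which the violation divided by the Euclidean norm of the coefficient vector is largest.*

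Rules (V) and (R) are those provided by the algorithm of [7], and (E) is selection by efficacy. The loop makes fewer than $2^K$ rounds. Its final bound can be computed in polynomial time, because shortest path potentials give a compact extended formulation of (1), in the manner of Martin [11].

We use two elementary facts. The first is complementary slackness.

**Lemma 1** *Let $p$ be feasible for a minimization LP with bounds on the variables. Assign positive multipliers to some inequalities that are tight at $p$, and subtract the resulting combination from the objective to obtain reduced costs. Suppose that at $p$ every variable with positive reduced cost is at its lower bound, and every variable with negative reduced cost is at its upper bound. Then $p$ is optimal, and all optimal solutions satisfy these inequalities and bounds with equality.*

Let $N=\{1,\dots,n\}$. We say that $Z'\subseteq N$ *precedes* $Z\subseteq N$ if the largest element of their symmetric difference is in $Z'$. This lists the subsets from $N$ down to $\emptyset$, as a binary counter does. For $j\in N\setminus Z$, let

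$$Z^j=\{j\}\cup\{i\in Z:\ i>j\}.$$

**Lemma 2** *Each $Z^j$ precedes $Z$, and $j$ is its only element outside $Z$. If $Z'$ precedes $Z$, then $Z'\cap\{j,\dots,n\}=Z^j$ for some $j\in N\setminus Z$.*

**Proof:** The largest element of the symmetric difference of $Z^j$ and $Z$ is $j$. For the second claim, let $j$ be the largest element of the symmetric difference of $Z'$ and $Z$. □

## 3 The mixing case

Consider the rows $y+b_kx_k\ge b_k$, with a single binary variable each and $0=b_0<b_1<\dots<b_K$. Then (1) is the star inequality

$$y\ \ge\ F_S(x):=\sum_{r=1}^m(b_{i_r}-b_{i_{r-1}})(1-x_{i_r}),\qquad i_0=0. \tag{2}$$

**Theorem 1** *Let $K\ge3$ and $b_k=k$. There are positive integer costs of $O(K\log K)$ bits for which rules (V) and (R), with ties broken in favor of the cut with the most rows, make at least $2^{K-2}$ rounds.*

**Proof:** Let $n=K-2$, $C=K^n$ and $c_j=K^{n-j}$. The objective is

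$$Cy+\sum_{j\in N}c_jx_j+KCx_{K-1}+Cx_K.$$

We use Lemma 2 with the order of $N$ reversed, so that $Z^j=\{i\in Z:i<j\}\cup\{j\}$. Write $J(Z)=\Delta(Z\cup\{K-1,K\})$. Suppose that the cuts added so far are the $J(Z')$ with $Z'$ preceding $Z$. We show that the next cut is $J(Z)$.

For $j\in N$, let $\delta_j$ be the distance from $j$ to the largest element of $Z\cup\{0\}$ below it. Consider the point

$$y=K-1,\quad x_{K-1}=0,\quad x_K=\frac1K,\quad x_j=0\ \ (j\in Z),\quad x_j=\frac{1-1/K}{\delta_j}\ \ (j\in N\setminus Z).$$

It satisfies all rows. Rows $K-1$ and $K$ and the cuts $J(Z^j)$ are tight. By Lemma 2, every earlier cut contains a term $\delta_jx_j=1-1/K$, so it is satisfied.

Give $J(Z^j)$ the multiplier $\lambda_j=c_j/\delta_j$, and let $\Lambda=\sum_j\lambda_j<C$. Give row $K$ the multiplier $\mu=(C-\Lambda)/K$, and row $K-1$ the multiplier $\nu=C-\Lambda-\mu>0$. The reduced costs of $y$, $x_K$ and $x_j$, $j\in N\setminus Z$, are zero. The reduced cost of $x_{K-1}$ is at least $KC-(K-1)(\nu+\Lambda)>0$. For $j\in Z$, that of $x_j$ is at least $c_j-(K-2)\sum_{j<i\le n}c_i>0$. The tight inequalities and bounds determine the point, so by Lemma 1 it is the unique optimum.

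Since $y=K-1$, only cuts ending at $K$ can be violated. Their $x$-terms sum to at least $1/K$, with equality exactly for the cuts $J(S)$ with $S\subseteq Z$. These cuts are violated, and $J(Z)$ has the most rows among them. The claim follows by induction over the $2^n$ subsets of $N$. □

**Example.** For $K=4$, the first four values of $(x_1,x_2)$ are $(0,0)$, $(0,3/4)$, $(3/4,0)$ and $(3/4,3/8)$. The corresponding cuts use the rows $\{1,2,3,4\}$, $\{1,3,4\}$, $\{2,3,4\}$ and $\{3,4\}$.

We now give a rule that avoids this behavior. It modifies the cuts that carry the current bound.

**Definition 2** *For $0\le i<j\le K$, the splice of $S$ with $(i,j)$ is*

$$S[i,j]=\big(\{s\in S:\ s<i\text{ or }s>j\}\cup\{i,j\}\big)\setminus\{0\}.$$

Let $F^*(x)=\max_SF_S(x)$.

**Lemma 3** *For every $x\in[0,1]^K$ and every $S$, there is a pair $(i,j)$ with*

$$F_{S[i,j]}(x)-F_S(x)\ \ge\ \frac1K\big(F^*(x)-F_S(x)\big).$$

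**Proof:** For $0<t\le b_K$, let $f_S(t)=1-x_s$, where $s$ is the smallest index in $S$ with $b_s\ge t$. Let $f_S(t)=0$ if there is no such index. Then $F_S(x)=\int_0^{b_K}f_S(t)\,dt$.

Let $k_0=0$, and let $k_r$ minimize $x_k$ over $k>k_{r-1}$, until $k_m=K$. For $T=\{k_1,\dots,k_m\}$ we have $f_T(t)=\max\{1-x_s:b_s\ge t\}\ge f_S(t)$, and $F_T=F^*$. Hence for some consecutive pair $(i,j)=(k_{r-1},k_r)$, the integral of $f_T-f_S$ over $(b_i,b_j]$ is at least $(F^*-F_S)/K$.

The function $f_{S[i,j]}$ equals $f_T$ on $(b_i,b_j]$, and equals $f_S$ beyond $b_j$. Where it differs from $f_S$ on $(0,b_i]$, it equals $1-x_i$, while $f_S$ equals $0$ or $1-x_s$ for some $s>i$. Since $x_i\le x_s$, we have $f_{S[i,j]}\ge f_S$ there. Integrating gives the claim. □

Let $q\ge K\ge2$ and $h>0$, and let $P\subseteq[0,1]^q$ be a nonempty polytope given by inequalities. All data are rational. Consider

$$\min\{hy+c^Tx:\ x\in P,\ \ y+b_kx_k\ge b_k,\ k=1,\dots,K\}. \tag{3}$$

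The bound $y\ge0$ is implied and is omitted. We regard the rows as the cuts $\Delta(\{k\})$.

The *splicing rule* is applied as long as some star inequality is violated. It takes a basic optimal dual solution and adds all splices of every $S$ that has a positive multiplier. This is $O(qK^2)$ cuts per round, not all of them necessarily violated. Recombining generated paths is also the idea behind column-and-row generation [13], which works in an extended space. Here we stay in the original variables.

**Theorem 2** *Let $\zeta_t$ be the value of the $t$-th LP under the splicing rule, and let $\zeta^*$ be the value of (3) with all star inequalities added. Then*

$$\zeta^*-\zeta_{t+1}\le(1-1/K)(\zeta^*-\zeta_t),$$

*and the number of rounds is polynomial in the encoding length of (3).*

**Proof:** Let $\lambda_S$ be the multipliers in the $t$-th LP. They sum to $h$, since $y$ appears only in the cuts. By duality, for all $x\in P$ and all $y$,

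$$hy+c^Tx\ \ge\ \zeta_t+\sum_S\lambda_S\,(y-F_S(x)). \tag{4}$$

Let $(x',y')$ be the next optimum and let $V=F^*(x')-y'$. Then $V\ge0$, because some cut is tight. If $\lambda_S>0$, then $(x',y')$ satisfies all splices of $S$. By Lemma 3, the slack $\sigma_S=y'-F_S(x')$ satisfies $\sigma_S\ge(V+\sigma_S)/K$, that is, $\sigma_S\ge V/(K-1)$. Thus (4) gives

$$hV\le(K-1)(\zeta_{t+1}-\zeta_t). \tag{5}$$

The point $(x',y'+V)$ satisfies every star inequality, so $\zeta^*-\zeta_{t+1}\le hV$. Combining this with (5) proves the contraction.

Each of $\zeta_t$ and $\zeta^*$ is attained at a vertex defined by $q+1$ inequalities of polynomial encoding length. Their encoding lengths therefore have a polynomial bound $\Phi$ independent of $t$ [14, Chapter 10]. The difference $\zeta^*-\zeta_t$ starts below $2^{O(\Phi)}$ and is either zero or at least $2^{-O(\Phi)}$, so it vanishes after $O(K\Phi)$ rounds. Then (5) gives $V=0$ in the next round. □

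## 4 The disjoint case

In Theorem 1 a different choice among tied cuts would end the count at once. We now construct instances in which there is no choice.

Row $j$ will have a variable $u_j$, whose coefficient in a cut depends on the previous row, and a variable $w_j$, whose coefficient does not. Fractional values of the $u_j$ make it strictly better to include every row whose $w_j$ is zero. When the LP raises $w_j$, it lowers $u_j$ to zero. Cuts that reach row $j$ through lower rows of the counter then become slack, and those rows are reset without a tie.

Let $n\ge2$ and

$$D=4n,\qquad M=10D^3,\qquad B=M+D,\qquad \varepsilon=\frac1{4DM},\qquad C=3^nD.$$

We number the $K=n+3$ rows from $0$ to $n+2$ and set $b_i=M+d_i$, where

$$d_0=0,\qquad d_j=D-1-n+j\ \ (j\in N),\qquad d_{n+1}=D-\tfrac12,\qquad d_{n+2}=D.$$

The rows are

$$
\begin{aligned}
y+Mu_0+\varepsilon v_0&\ge b_0,\\
y+Mu_j+w_j+\varepsilon v_j&\ge b_j,\qquad j\in N,\\
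y+Mu_{n+1}+\tfrac12v_{n+1}&\ge B-\tfrac12,\\
y+Bz&\ge B,
\end{aligned}\tag{6}
$$

where all variables except $y$ are binary. We minimize

$$3Cy+Cz+4MC(u_0+u_{n+1})+\sum_{j\in N}3^j(Du_j+w_j)+v_{n+1}-\sum_{i=0}^nv_i. \tag{7}$$

Every LP optimum that we meet satisfies

$$y=B-1,\qquad u_0=u_{n+1}=0,\qquad v_i=1\ \text{ for all } i. \tag{8}$$

At such a point, cuts ending at a row $i\le n$ hold because $y\ge b_i$. Cuts ending at $n+1$ hold because they contain the term $\frac12v_{n+1}$. So only the cuts

$$J(T)=\Delta(T\cup\{n+2\}),\qquad T\subseteq\{0,\dots,n+1\},$$

can be violated, and rules (V) and (R) coincide.

Under (8), the violation of $J(T)$ is $1-L(T)$, where $L(T)$ is the sum of its terms other than $y$. We have $L(\emptyset)=Bz$, and $L(T)\ge\frac12$ if $n+1\in T$. For $T=\{t_1<\dots<t_m\}\subseteq\{0,\dots,n\}$,

$$L(T)=Mu_{t_1}+\sum_{r=2}^m(d_{t_r}-d_{t_{r-1}})u_{t_r}+\sum_{j\in T\cap N}w_j+m\varepsilon+(D-d_{t_m})z. \tag{9}$$

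We define two families of points, both satisfying (8).

(i) For $0\le k\le n$, the point $p^k$ has $z=1/B$ and $w=0$. It has $u_j=0$ for $j\le k$, and $u_j=(b_j/B-\varepsilon)/M$ for $k<j\le n$.

(ii) For $Z\subseteq N$ with $n\in Z$, the point $q^Z$ has $z=(1-\varepsilon)/D$. For $j\in Z$, it has $u_j=d_jz/M$ and $w_j=0$. For $j\in N\setminus Z$, it has $u_j=0$, and $w_j$ is defined by $L(\{0\}\cup Z^j)=1$.

**Lemma 4**

*(a) If the cuts added are $J(\{j\})$ for $k<j\le n$, then $p^k$ is the unique LP optimum.*

*(b) If the cuts added are $J(\{j\})$ for $0\le j\le n$ and $J(\{0\}\cup Z')$ for all $Z'$ preceding $Z$, then $q^Z$ is the unique LP optimum. At this point, $d_jz\le w_j\le1$ for $j\in N\setminus Z$.*

**Proof:** Explicit multipliers are given in the Appendix. □

**Lemma 5** *Let $T^*=\{k\}$ at $p^k$, and $T^*=\{0\}\cup Z$ at $q^Z$. Then $L(T^*)\le\frac14$, and $L(T)\ge L(T^*)+\varepsilon/2$ for every $T\ne T^*$.*

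**Proof:** Once $L(T^*)\le\frac14$ is known, we may disregard every $T$ with $L(T)\ge\frac12$. This includes $T=\emptyset$ and all $T$ containing $n+1$.

At $p^k$ we have $L(\{k\})=\varepsilon+(D-d_k)/B\le\frac14$. If $T$ starts at some $j>k$, then $L(T)\ge Mu_j+\varepsilon=b_j/B\ge\frac12$. If $T=\{i\}$ with $i<k$, then $L(T)\ge L(\{k\})+1/B$.

In the remaining case, $|T|\ge2$ and $T$ has a largest element $i$ with $i\le k$. Every later element $j$ of $T$ has $u_j\ge z-\varepsilon/M$, since $b_j\ge M$. Therefore

$$L(T)\ \ge\ 2\varepsilon+(D-d_i)z-\frac{D\varepsilon}M\ \ge\ L(\{k\})+\frac\varepsilon2 .$$

At $q^Z$ we have $u_j\le1/M$ for all $j$, so

$$L(T^*)\le(n+1)\varepsilon+\frac DM+\frac1D\le\frac14.$$

For $j\in N$ we have $d_jz\ge\frac34(1-\varepsilon)\ge\frac12$. If $T$ contains some $j\in N\setminus Z$, then $L(T)\ge w_j\ge\frac12$ by Lemma 4. If $T$ starts at some $j\in Z$, then $L(T)\ge Mu_j\ge\frac12$.

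It remains to consider proper subsets $T$ of $T^*$ that contain $0$. Insert some $j\in Z\setminus T$, and let $i$ be its predecessor in $T$. By (9), $L$ changes by

$$\varepsilon-(d_j-d_i)(\xi-u_j),$$

where $\xi=u_s$ if $j$ has a successor $s$ in $T$, and $\xi=z$ otherwise. In both cases $\xi-u_j\ge z/M\ge1/(2DM)$, and $d_j-d_i\ge1$. Each insertion thus lowers $L$ by at least $1/(4DM)$, and repeated insertions lead to $T^*$. □

Lemmas 4 and 5 determine the course of the algorithm.

**Theorem 3** *Let $K=n+3\ge5$. On the disjoint set (6) with objective (7), each of the rules (V), (R) and (E) makes more than $2^{K-4}$ rounds. Moreover,*

*(a) in each of the first $2^{K-4}$ rounds, the LP optimum and the selected cut are unique;*

*(b) these rounds close less than a fraction $1/n$ of the integrality gap;*

*(c) after adding only the pairing of the last two rows to the original relaxation, the unique LP optimum is integral.*

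**Proof:** By Lemmas 4(a) and 5, rules (V) and (R) first visit $p^n,\dots,p^0$ and add $J(\{n\}),\dots,J(\{0\})$. The sets $Z$ that contain $n$ are the first $2^{n-1}=2^{K-4}$ sets in our list. By Lemmas 4(b) and 5, the loop then visits $q^Z$ and adds $J(\{0\}\cup Z)$ for each of them in turn. Every choice is unique.

For rule (E), note that a violated cut $J(T)$ has $T\ne\emptyset$, and so has one coefficient equal to $M$. Its other coefficients on $u$ and $z$ sum to at most $D$. It has at most $2n+3$ further nonzero coefficients, none larger than $1$. Its norm therefore lies between $M$ and

$$\sqrt{M^2+2D^2}\ \le\ M\Big(1+\frac{D^2}{M^2}\Big)\ <\ M\Big(1+\frac\varepsilon2\Big).$$

Violations are at most $1$. By Lemma 5, the violation of $J(T^*)$ is thus at least $1+\varepsilon/2$ times that of any other violated cut. Hence (E) also selects $J(T^*)$, uniquely. This proves the bound on the number of rounds and (a).

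For (c), the cut is

$$y+Mu_{n+1}+\tfrac12v_{n+1}+\tfrac12z\ge B.$$

Consider the integer point given by (8), $z=1$, and $u_j=w_j=0$ for $j\in N$. It is feasible, and both this cut and row $n+1$ are tight. Give them the multipliers $2C$ and $C$. The reduced costs are zero for $y$ and $z$, positive for $u$ and $w$, and negative for $v$. By Lemma 1 the point is the unique optimum.

For (b), subtract from (7) the constant contributed by the variables in (8). The integer optimum is then $C$, and the initial LP value is $C/B>0$. The value at every $q^Z$ is at most

$$\frac CD+\sum_{j\in N}3^j\ <\ \frac{5C}{2D}\ <\ \frac Cn .$$

Since the LP values are nondecreasing, (b) follows. □

The worst case for each of the three rules is therefore $\Theta(2^K)$ rounds. The data in (6) have numerators and denominators of size $O(K^4)$, and the costs have $O(K)$ bits. Every cut selected in the proof is violated by at least $3/4$, so the count does not depend on accepting tiny violations.

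The variables with negative cost serve only to exclude ties in the first $n+1$ rounds.

**Corollary 3.1** *Delete $v_0,\dots,v_n$ from (6) and (7), so that all costs are positive and each row has at most two binary variables. Then rules (V) and (R), with ties broken in favor of the cut with the fewest rows, make more than $2^{K-4}$ rounds.*

**Proof:** Set $\varepsilon=0$ in (9) and in the definitions of $p^k$ and $q^Z$. The proofs of Lemmas 4 and 5 use only $0\le\varepsilon\le1/(4DM)$. At $p^k$, they show that $\{k\}$ minimizes $L$ and is the only minimizer with at most one element. At $q^Z$, each insertion still lowers $L$ by at least $1/(4DM)$, so the minimizer is unique. □

## 5 Applications

**Mixed vertex packing:** Consider the mixed vertex packing problem [1] with one continuous variable $0\le y\le U$, which has a positive coefficient in the objective to be maximized. Suppose that the mixed edge inequalities $a_kx_k+y\le U$ have distinct coefficients $0<a_k\le U$.

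Replacing $x_k$ by $1-x_k$ and $y$ by $U-y$ gives the rows of (3). The upper bound on the new continuous variable can be omitted, since $F^*\le U$. The binary edge inequalities define $P$. By Theorem 2, splicing optimizes over all star inequalities in polynomially many rounds, for every graph. By Theorem 1, adding most violated star inequalities with the tie rule stated there can take exponentially many rounds, even without binary edges.

**Deterministic lot-sizing:** Let $y_j$ and $x_j$ be the production and set-up variables in periods $1,\dots,T$, and let $d_{ij}$ be the total demand in periods $i$ to $j$. The LP relaxation is

$$\sum_{j\le i}y_j\ge d_{1i},\qquad 0\le y_i\le d_{iT}x_i,\qquad 0\le x_i\le1,\qquad i=1,\dots,T.$$

The $(\ell,S)$ inequalities of Barany, Van Roy and Wolsey [2] are

$$\sum_{j\in S}y_j+\sum_{j\le\ell,\ j\notin S}d_{j\ell}x_j\ge d_{1\ell},\qquad S\subseteq\{1,\dots,\ell\}.$$

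They are derived by pairing in [7]. The usual separation routine takes, for each $\ell$, the set $S=\{j\le\ell:\ y_j\le d_{j\ell}x_j\}$, and adds the inequality if it is violated. Note that this places tied periods in $S$.

**Theorem 4** *For every $T\ge2$, there is an instance with nonnegative integer costs and demands of $O(T)$ bits on which this routine makes at least $2^{T-1}-1$ rounds.*

**Proof:** Let $n=T-1$ and $M=2\cdot3^n$. The demand is $1$ in period $n$, $M-1$ in period $n+1$, and zero otherwise. We minimize $\sum_{j\in N}((3^j-1)y_j+Mx_j)$.

Only inequalities with $\ell=n$ can be violated. They are

$$J(Z):\qquad\sum_{j\in Z}y_j+\sum_{j\in N\setminus Z}x_j\ge1,$$

and $J(N)$ belongs to the relaxation. Let $Z\ne N$, and suppose that the LP contains exactly those $J(Z')$ for which $Z'$ precedes $Z$. Put $H=N\setminus Z$ and $\theta=M/(M+|H|-1)$. Consider the point

$$y_j=\theta,\ \ x_j=\theta/M\ \ (j\in H),\qquad y_j=x_j=0\ \ (j\in Z),\qquad y_{n+1}=M-1,\ \ x_{n+1}=1.$$

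Each earlier $Z'$ meets $H$, so the left-hand side of $J(Z')$ is at least $\theta+(|H|-1)\theta/M=1$. Equality holds for $Z'=Z^j$. Thus the point is feasible.

Substitute $s_j=x_j-y_j/M\ge0$ for $j\in N$. The objective becomes $\sum_{j\in N}(3^jy_j+Ms_j)$. Let $\Lambda=\theta\sum_{j\in H}3^j<M$, and give $J(Z^j)$ the multiplier

$$\lambda_j=\frac{3^j-\Lambda/M}{1-1/M}>0,\qquad j\in H.$$

These multipliers sum to $\Lambda$ and satisfy $\lambda_j+(\Lambda-\lambda_j)/M=3^j$. Hence $\lambda_j\le3^j$, and $y_j$ has zero reduced cost for $j\in H$. For $j\in Z$, the reduced cost of $y_j$ is at least $3^j-\sum_{1\le i<j}3^i-\Lambda/M>0$. The reduced cost of each $s_j$ is at least $M-\Lambda>0$.

By Lemma 1, every optimum has $s=0$, has $y_j=0$ on $Z$, and satisfies

$$y_j+\frac1M\sum_{i\in H\setminus\{j\}}y_i=1,\qquad j\in H.$$

This system is nonsingular, so every optimum agrees with our point in the first $n$ periods. The routine then chooses $S=Z$, and $J(Z)$ is violated because $|H|\theta/M<1$. The claim follows by induction over the $2^n-1$ proper subsets of $N$. □

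## 6 Conclusions

Exact polynomial separation of pairing inequalities does not make the cutting plane algorithm polynomial. On disjoint sets, selection by violation or by efficacy can force $\Theta(2^K)$ rounds when one cut would suffice. For mixing sets, splicing the cuts that carry the current bound gives a polynomial algorithm in the original variables, as long as the side constraints do not involve the continuous variable.

Three questions remain open. First, Theorems 1 and 4 depend on the stated tie-breaking rules, and we do not know whether another rule makes most violated separation polynomial in those cases. Second, all our instances use exponentially large costs, and we do not know the worst case for polynomially bounded costs. Third, Lemma 3 is specific to mixing sets, and we have no equally simple polynomial rule for general disjoint sets.

## Appendix

**Proof of Lemma 4.** At both kinds of point, rows $0,\dots,n$ hold because $y\ge b_n$, and row $n+1$ is tight. Row $n+2$ is the inequality $J(\emptyset)$.

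*Feasibility and tightness in (a):* The point $p^k$ satisfies the bounds, and $J(\emptyset)$ is tight. For $j>k$,

$$L(\{j\})=\frac{b_j}B+\frac{D-d_j}B=1,$$

so $J(\{j\})$ is tight.

*Feasibility and tightness in (b):* We have $Bz\ge1$ and $L(\{0\})=\varepsilon+Dz=1$. By the second equation, $J(\{j\})$ for $j\in N$ is equivalent to

$$Mu_j+w_j\ge d_jz.$$

It is therefore tight for $j\in Z$.

Now let $j\in N\setminus Z$, and let $r$ be the number of elements of $Z$ above $j$. Then $1\le r\le n-j$. The equation $L(\{0\}\cup Z^j)=1$ gives

$$w_j=(D-1)z-(r+1)\varepsilon-\Sigma,$$

where $\Sigma$ is the sum of the $u$-terms in (9). The coefficients of the positive $u$-variables sum to $n-j$, so $0\le\Sigma\le(n-j)/M$. Hence $w_j\le1$. Using $D-1=d_j+(n-j)$, we also obtain

$$w_j-d_jz\ \ge\ (n-j)\Big(z-2\varepsilon-\frac1M\Big)\ \ge\ 0.$$

So the bounds and $J(\{j\})$ hold.

Finally, let $Z'$ precede $Z$, and take $j$ as in Lemma 2. Since $u_j=0$, the sum $L(\{0\}\cup Z')$ consists of the terms of $L(\{0\}\cup Z^j)$ and further nonnegative terms. It is therefore at least $1$.

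*Multipliers:* We use the estimates

$$\sum_{1\le i<j}3^i<\frac{3^j}2,\qquad\qquad\sum_{j\in N}(D-d_j)3^j=\sum_{j\in N}(n+1-j)3^j<\frac94\,3^n<C. \tag{10}$$

In (a), give $J(\{j\})$ the multiplier $\mu_j=3^jD/M<3^j$ for $k<j\le n$. These variables $u_j$ then have zero reduced cost. The other $u_j$ with $j\in N$, and all $w_j$, have positive reduced cost. Give $J(\emptyset)$ the multiplier that makes the reduced cost of $z$ zero. It is positive by (10).

In (b), give $J(\{0\}\cup Z^j)$ the multiplier $3^j$ for $j\in N\setminus Z$. For $j\in Z$, give $J(\{j\})$ the multiplier

$$\mu_j=\frac1M\Big(3^jD-\sum_{i\in N\setminus Z,\ i<j}3^i\delta_{ij}\Big),$$

where $\delta_{ij}<D$ is the coefficient of $u_j$ in $J(\{0\}\cup Z^i)$. By (10), $0<\mu_j\le3^jD/M<3^j/2$.

For $j\in Z$, the reduced cost of $u_j$ is zero, and that of $w_j$ is at least $3^j-\mu_j-\sum_{1\le i<j}3^i>0$. For $j\in N\setminus Z$, row $j$ occurs in only one of these cuts, by Lemma 2. Thus the reduced cost of $w_j$ is zero, and that of $u_j$ is $3^j(D-d_j)>0$.

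Give $J(\{0\})$ the multiplier that makes the reduced cost of $z$ zero. The cut associated with each $j\in N$ contributes at most $(D-d_j)3^j$ to the column of $z$, so this multiplier is positive by (10).

In both cases, every inequality used so far has a coefficient of at least $1$ on $z$. Their multipliers therefore have a sum $\sigma\le C$. Give row $n+1$ the multiplier $\rho=3C-\sigma\in[2C,3C]$. Then $y$ has zero reduced cost. The reduced costs of $u_0$ and $u_{n+1}$ are at least $4MC-M\sigma>0$ and $4MC-M\rho>0$, respectively. The reduced cost of $v_{n+1}$ is $1-\rho/2<0$, and those of $v_0,\dots,v_n$ are at most $-1$.

*Uniqueness:* Lemma 1 fixes every variable with nonzero reduced cost. Row $n+1$ then determines $y$. Next, $J(\emptyset)$ in (a), or $J(\{0\})$ in (b), determines $z$. The tight cuts $J(\{j\})$ determine the remaining $u_j$. In (b), the cuts $J(\{0\}\cup Z^j)$ determine the remaining $w_j$. □
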